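\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}

\title{A Shorter Mathematical Analysis of Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the guarantees of Dou, Osher and Wang for the fast
gradient sign method (FGSM) and the Carlini--Wagner $L_2$ (CW-L2) attack.
Their main result is that, on a ReLU network and below an explicit attack
strength, untargeted FGSM raises the loss of the true class and targeted FGSM
lowers the loss of the target class. We obtain each half by averaging one
scalar inequality over the classes. In the targeted half this removes the
analysis of the gradient at the adversarial image and gives a larger range
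of strengths. The CW-L2 guarantee follows from one comparison with the zero
perturbation, for every network and every multiplier. Two examples show that
two multilayer statements of the original paper need the corrections made here.
\end{abstract}

\section{Introduction}

Small changes to an image can alter the prediction of a neural network
\cite{Szegedy}. Two standard ways of finding such changes are FGSM
\cite{Goodfellow,Kurakin} and CW-L2 \cite{CW}. For several models of random
networks, one gradient step is known to change the prediction with high
probability \cite{Bubeck,MW}. Dou, Osher and Wang \cite{DOW} studied networks
with arbitrary weights. Their main result says that a sufficiently weak FGSM
attack on a ReLU network moves the cross-entropy loss in the direction that the
attacker wants. For a linear classifier and a small multiplier, they also
showed that CW-L2 raises the odds of the target class against the true class.

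The untargeted half of their result already has a short explanation. A ReLU
network is linear while its activation pattern is fixed. The loss of a linear
classifier is convex, because log-sum-exp is convex, and so it lies above its
tangent planes \cite[Section 3.1]{BV}. The targeted half is harder, since it
needs an upper bound on the loss. Such bounds are usually obtained from second
or third derivatives \cite{Bach,Fan,YL}. Differentiability alone gives no
explicit strength, and a uniform bound on the Hessian does not recover the
threshold of \cite{DOW} (Remark~\ref{rem:range}). The only earlier proof of
that threshold known to us is the original one, which has three steps. It
estimates the gradient at the adversarial image, deduces that each coordinate
of the gradient has kept its sign, and then runs the untargeted argument
backwards from that image.

Here we replace these three steps by one application of the mean value theorem
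to the exponential function. The proof uses only the gradient at the original
image, and needs neither convexity of the loss nor the untargeted theorem. For
CW-L2, the original proof solves the optimization problem by means of a
distance lemma and a case distinction. We do not need the solution: it is
enough to compare it with the starting point, a familiar device in penalty and
proximal methods. We claim no new idea for the untargeted half, whose proof
below is the tangent argument applied directly to $e^u$. The passage from
linear classifiers to ReLU networks by fixing the activation pattern is also
the one in \cite{DOW}, with its radius corrected. All proofs are given in full
and use no cited result.

Section~\ref{sec:attacks} fixes the notation.
Sections~\ref{sec:untargeted} and~\ref{sec:targeted} prove the two halves of
the FGSM result, and Section~\ref{sec:cw} treats CW-L2.
Section~\ref{sec:examples} contains the two examples, and
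Section~\ref{sec:end} concludes.

\section{Adversarial Attacks}\label{sec:attacks}

A classifier has logits $Z:\mathbb R^n\to\mathbb R^k$. The probability and the
cross-entropy loss of a class $s$ are
\[
P_s(x)=\frac{e^{Z_s(x)}}{\sum_j e^{Z_j(x)}},\qquad L_s(x)=-\ln P_s(x).
\]
We fix an image $x$ with label $y$ and a target class $t$, and write
$p_j=P_j(x)$. FGSM with strength $\epsilon>0$ returns $x'=x+\delta$, where
\begin{align}
\delta&=\epsilon\sign\nabla L_y(x) &&\text{(untargeted)},\label{eq:un}\\
\delta&=-\epsilon\sign\nabla L_t(x) &&\text{(targeted)}.\label{eq:ta}
\end{align}
The sign is taken entrywise, with $\sign 0=0$. We write $|z|_{\min}$ for the
smallest absolute value of an entry of a vector $z$. For a matrix $W=(w_{ji})$
we put $\|W\|_\infty=\max_j\sum_i|w_{ji}|$, so that
$\|W\delta\|_\infty\le\|W\|_\infty\|\delta\|_\infty$.

\section{Analysis of the Untargeted FGSM}\label{sec:untargeted}

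\subsection{Case 1. One linear layer}

Let $Z(x)=Wx$. For any perturbation $\delta$, put $v=W\delta$. Then
$P_s(x+\delta)=p_se^{v_s}/\sum_jp_je^{v_j}$, that is,
\begin{equation}\label{eq:loss}
e^{L_s(x+\delta)-L_s(x)}=\sum_jp_je^{v_j-v_s}.
\end{equation}
Differentiating at $\delta=0$ gives, for every $\delta$,
\begin{equation}\label{eq:grad}
\nabla L_s(x)\cdot\delta=\sum_jp_j(v_j-v_s).
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{DOW}}]\label{thm:un1}
For a linear classifier and every $\epsilon>0$, the attack \eqref{eq:un}
satisfies $L_y(x')\ge L_y(x)$.
\end{theorem}

\begin{proof}
By \eqref{eq:loss}, the inequality $e^u\ge1+u$, and \eqref{eq:grad},
\[
e^{L_y(x')-L_y(x)}\ge1+\nabla L_y(x)\cdot\delta
=1+\epsilon\|\nabla L_y(x)\|_1\ge1.\qedhere
\]
\end{proof}

\subsection{Case 2. ReLU networks of any depth}\label{sec:relu}

Let $\sigma$ be the ReLU function, applied entrywise, and let
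\[
z_1(x)=W_1x,\qquad z_m(x)=W_m\sigma(z_{m-1}(x))\quad(2\le m\le N),
\qquad Z=z_N.
\]
Call $x$ \emph{regular} if no entry of $z_1(x),\dots,z_{N-1}(x)$ is zero; this
is also assumed in \cite{DOW}. The signs of these entries form the
\emph{pattern} of $x$. Let $S_m$ be the diagonal $0$--$1$ matrix marking the
positive entries of $z_m(x)$. For regular $x$, put
\begin{equation}\label{eq:AR}
A=W_NS_{N-1}W_{N-1}\cdots S_1W_1,\qquad
R=\min_{m<N}\frac{|z_m(x)|_{\min}}{\|W_1\|_\infty\cdots\|W_m\|_\infty}>0.
\end{equation}
At any point $x'$ with the pattern of $x$, the $m$-th ReLU acts as $S_m$, so
$Z(x')=Ax'$. All points with $\|x'-x\|_\infty<R$ have this pattern, because
$\sigma$ is $1$-Lipschitz and hence
\[
\|z_m(x')-z_m(x)\|_\infty
\le\|W_1\|_\infty\cdots\|W_m\|_\infty\|x'-x\|_\infty<|z_m(x)|_{\min}
\qquad(m<N).
\]
Thus the network and the linear classifier $A$ have the same gradients at $x$,
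and therefore the same FGSM perturbations. They also have the same losses at
every point with the pattern of $x$.

\begin{theorem}\label{thm:un2}
Let $x$ be regular and let $x'$ be given by \eqref{eq:un}. If $x'$ has the
pattern of $x$, in particular if $\epsilon<R$, then $L_y(x')\ge L_y(x)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:un1} to $A$.
\end{proof}

This contains Theorems 3.2 and 3.4 of \cite{DOW}. For $N=2$, the radius $R$ is
exactly their bound $|W_1x|_{\min}/\|W_1\|_\infty$. For deeper networks, the
bound displayed after their Theorem 3.4 has only $\|W_m\|_\infty$ in the
denominator. Section~\ref{sec:ex-un} shows that this is not sufficient.

\subsection{Remark on convolutional layers}

A convolution is a linear map and may serve as any of the $W_m$. The results
of this section and the next therefore include convolutional networks.

\section{Analysis of the Targeted FGSM}\label{sec:targeted}

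\subsection{Case 1. One linear layer}

Let $Z(x)=Wx$ again, and put
\[
G_i=\Bigl|\sum_jp_j(w_{ji}-w_{ti})\Bigr|,\qquad
D_i=\sum_jp_j|w_{ji}-w_{ti}|,\qquad
G=\sum_iG_i,\qquad D=\sum_iD_i.
\]
By \eqref{eq:grad}, $G_i=|\partial_iL_t(x)|$, so $G=\|\nabla L_t(x)\|_1$.

\begin{theorem}\label{thm:ta1}
For a linear classifier, the attack \eqref{eq:ta} satisfies $L_t(x')<L_t(x)$
whenever
\begin{equation}\label{eq:tanh}
D\tanh(\epsilon\|W\|_\infty)<G.
\end{equation}
\end{theorem}

\begin{proof}
Put $r=\epsilon\|W\|_\infty$. The entries of $v=W\delta$ lie in $[-r,r]$. On
this interval the derivative of the exponential lies between
$e^{-r}=\cosh r-\sinh r$ and $e^r=\cosh r+\sinh r$. By the mean value theorem,
\[
e^{v_j}-e^{v_t}\le(v_j-v_t)\cosh r+|v_j-v_t|\sinh r.
\]
Average over $j$ with weights $p_j$. The average of $v_j-v_t$ is $-\epsilon G$
by \eqref{eq:grad}, and that of $|v_j-v_t|$ is at most $\epsilon D$ by the
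triangle inequality. Hence
\[
\sum_jp_je^{v_j}-e^{v_t}\le\epsilon\,(D\sinh r-G\cosh r)<0.
\]
By \eqref{eq:loss}, this says that $L_t(x')<L_t(x)$.
\end{proof}

This contains Theorem 4.1 of \cite{DOW}. Indeed, after the weights
$e^{(Wx)_j}$ used there are normalized to $p_j$, its hypothesis is that every
$G_i$ is nonzero and
\begin{equation}\label{eq:old}
\epsilon<\frac1{\|W\|_\infty}\min_i\ln\Bigl(1+\frac{G_i}{D_i}\Bigr).
\end{equation}
Then $\tanh r\le r<\ln(1+G_i/D_i)\le G_i/D_i$ for each $i$. Multiplying by
$D_i$ and summing gives \eqref{eq:tanh}.

\begin{remark}\label{rem:range}
Condition \eqref{eq:tanh} allows zero entries in the gradient. With two classes
and a nonzero gradient, $G=D>0$ and it allows every $\epsilon>0$, whereas the
threshold \eqref{eq:old} never exceeds $(\ln2)/\|W\|_\infty$.

The usual descent estimate $L_t(x')\le L_t(x)-\epsilon G+C\epsilon^2$, with
$C>0$ depending only on $W$, does not imply even the original theorem. For
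$n=1$, $W=(1,-1)^T$ and $t=1$, its threshold $G/C=2p_2/C$ tends to $0$ as
$x\to\infty$, while \eqref{eq:old} reads $\epsilon<\ln2$ for all $x$.
\end{remark}

\subsection{Case 2. ReLU networks of any depth}

For the network of Section~\ref{sec:relu}, define $G$ and $D$ with the matrix
$A$ of \eqref{eq:AR} in place of $W$.

\begin{theorem}\label{thm:ta2}
Let $x$ be regular and let $x'$ be given by \eqref{eq:ta}. Suppose that $x'$
has the pattern of $x$, as it does when $\epsilon<R$. If
$D\tanh(\epsilon\|A\|_\infty)<G$, then $L_t(x')<L_t(x)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ta1} to $A$.
\end{proof}

For $N=2$ this contains Theorem 4.2 of \cite{DOW}, whose two bounds on
$\epsilon$ are $R$ and the threshold \eqref{eq:old} for $A$. At any depth, if
$\nabla L_t(x)\ne0$, both of our conditions hold for all sufficiently small
$\epsilon$. This proves their Theorem 4.3, read as a statement about
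sufficiently small $\epsilon$, and makes its range explicit. If it is read as
saying that unchanged signs alone suffice, that theorem is false
(Section~\ref{sec:ex-ta}).

\section{Analysis of the CW-L2 Attack}\label{sec:cw}

\subsection{Model and attack}

Now let $Z$ be arbitrary. As in \cite{DOW}, assume that $y$ has the largest
logit at $x$ and that $t\ne y$. The attack minimizes
\[
F(\delta)=\|\delta\|_2^2+c\,g(x+\delta),\qquad
g=\max\Bigl\{\max_{j\ne t}Z_j-Z_t,\ 0\Bigr\}.
\]
For $c=0$ the minimizer is $\delta=0$ and nothing changes, so let $c>0$.

\subsection{Task 1. The odds of the target class}

\begin{theorem}\label{thm:cw}
If $F(\delta)\le F(0)$, in particular if $\delta$ minimizes $F$ over a set
containing $0$, then
\[
\frac{P_t(x+\delta)}{P_y(x+\delta)}\ge
e^{\|\delta\|_2^2/c}\,\frac{P_t(x)}{P_y(x)}.
\]
\end{theorem}

\begin{proof}
Let $h=Z_y-Z_t$, so that $P_t/P_y=e^{-h}$. We have $h\le g$, with equality
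wherever $y$ has the largest logit. Therefore
\[
\|\delta\|_2^2+c\,h(x+\delta)\le F(\delta)\le F(0)=c\,h(x).
\]
Divide by $c$ and exponentiate.
\end{proof}

This contains Theorem 5.1 of \cite{DOW}, which assumes that $Z$ is linear, that
$c$ is small, and that the constraint $x+\delta\in[0,1]^n$ has been dropped.

\subsection{Task 2. The remaining classes}

The discussion of the other classes in \cite{DOW} uses a formula for the
minimizer, which also follows from $h\le g$. Let $Z(x)=Wx$, let $u_j$ be row
$y$ of $W$ minus row $j$, and put $m_j=u_j\cdot x\ge0$. Their bound on $c$ is
\[
c\,\|u_j\|_2^2\,m_t<m_j^2\qquad(j\ne y).
\]
The case $j=t$ gives $c\|u_t\|_2^2<m_t$, and hence
$c\|u_j\|_2\|u_t\|_2<m_j$ for all $j\ne y$.

The quadratic $\|\delta\|_2^2+c\,h(x+\delta)$ is at most $F(\delta)$ and has
the unique minimizer $\delta^*=-cu_t/2$. By the Cauchy--Schwarz inequality,
$u_j\cdot(x+\delta^*)>0$ for all $j\ne y$. So $y$ still has the largest logit,
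and the quadratic equals $F$ at $\delta^*$. Thus $\delta^*$ is the unique
minimizer of $F$ on $\mathbb R^n$. The attack multiplies $P_j/P_y$ by
$\exp(c\,u_j\cdot u_t/2)$, so these odds rise exactly when $u_j\cdot u_t>0$.

\section{Numerical Examples}\label{sec:examples}

Both examples can be checked by hand.

\subsection{Untargeted FGSM attack}\label{sec:ex-un}

Take $y=1$, $x=(0.4,0.3)$ and
\[
W_1=10I_2,\qquad
W_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
W_3=\begin{pmatrix}2&2\\1&1\end{pmatrix}.
\]
Then $z_1=(4,3)$, $z_2=(1,-1)$ and $z_3=(2,1)$. The bound
$\min_m|z_m|_{\min}/\|W_m\|_\infty$ proposed in \cite{DOW} equals $1/4$. On the
positive quadrant, $L_1=\ln(1+e^{-10|x_1-x_2|})$. The attack with
$\epsilon=0.2<1/4$ gives $x'=(0.2,0.5)$, and the loss \emph{falls} from
$\ln(1+e^{-1})$ to $\ln(1+e^{-3})$. The radius in \eqref{eq:AR} is $R=0.05$,
which is exactly the strength at which the pattern first changes.

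\subsection{Targeted FGSM attack}\label{sec:ex-ta}

Take $t=1$, $x=(4,3)$ and
\[
W_1=I_2,\qquad W_2=\begin{pmatrix}1&1\\2&0\\0&2\end{pmatrix}.
\]
On the positive quadrant, $L_1=\ln(1+2\cosh(x_1-x_2))$, whose gradient at $x$
has signs $(1,-1)$. The attack with $\epsilon=2$ gives $x'=(2,5)$. Every entry
of $z_1$ and $z_2$ is positive at both points, yet the loss \emph{rises} from
$\ln(1+2\cosh1)$ to $\ln(1+2\cosh3)$. So Theorem~\ref{thm:ta2} needs a
condition beyond the pattern.

In this example the pattern is preserved for $\epsilon<3$, and within that
range the loss falls exactly when $\epsilon<1$. We have $\|A\|_\infty=2$ and
$G_i/D_i=\tanh1$ for both $i$. Theorem~\ref{thm:ta2} therefore covers
$\epsilon<1/2$, while \eqref{eq:old} covers
$\epsilon<\frac12\ln(1+\tanh1)\approx0.283$.

\section{Concluding Remarks}\label{sec:end}

Both FGSM guarantees follow from the identity \eqref{eq:loss}. A tangent line
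of the exponential gives the untargeted one, and a bound on the slopes of its
chords gives the targeted one. The CW-L2 guarantee uses only that the attack
does at least as well as the zero perturbation.

Like the theorems of \cite{DOW}, these results concern losses and odds. They do
not say that the predicted class becomes the target, and for arbitrary weights
no such statement is possible. In Section~\ref{sec:ex-ta}, the first logit is
the mean of the other two at every input, so it is never the unique largest.

\end{document}
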